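# Adaptive Steepest Descent Without Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(1/N)$ guarantee for Normalized Steepest Descent on smooth quasar-convex functions assumes that the initial sub-level set is bounded. We determine what happens without this assumption, for every norm on $\mathbb R^n$. The answer is governed by a Lyapunov exponent $\sigma\in[0,1]$ of the norm. On $\eta$-quasar-convex functions, the unconstrained Adaptive Conditional Gradient Descent algorithm converges at the rate $N^{-\eta/(\eta+4\sigma)}$, and this exponent cannot be improved. We prove that $\sigma=0$ exactly when $n=2$ or the norm is Euclidean. In every other geometry the iterates can diverge to infinity, even with the classical short-step. We find $\sigma=1-2/n$ for sign descent and greedy coordinate descent, and $\sigma=1-2/r$ for spectral descent on matrices whose smaller side is $r\ge4$. For example, the exact exponent of adaptive sign descent on star-convex functions of three variables is $3/7$.

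## 1 Introduction

### 1.1 Problem Context

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, $n\ge2$, with linear minimization oracle (LMO)
$$\operatorname{lmo}(g)=\operatorname*{argmin}_{\|d\|\le1}\langle g,d\rangle .$$
Normalized Steepest Descent minimizes $f$ by stepping along an element of $\operatorname{lmo}(\nabla f(x^k))$. The $\ell^1$, $\ell^\infty$ and spectral norms give greedy coordinate descent, sign descent and spectral descent.

Throughout, $f\colon\mathbb R^n\to\mathbb R$ is $L$-smooth, meaning that $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. It is also $\eta$-quasar-convex about a minimizer $x^\star$, with $\eta\in\,]0,1]$:
$$\langle\nabla f(x),x-x^\star\rangle\ge\eta\,(f(x)-f^\star)\qquad\text{for all }x. \tag{1}$$
The case $\eta=1$ is star-convexity.

Khademi and Silveti-Falls [13, Theorem 2] prove an $O(R^2/N)$ rate for their Adaptive Conditional Gradient Descent algorithm (ACGD), where $R$ bounds the distance from $x^\star$ to the points of $\{f\le f(x^0)\}$. This radius is infinite whenever the solution set is unbounded. We ask:

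> For which norms can the boundedness assumption be removed, and what is the true rate for the others?

The difficulty is visible for the $\ell^1$ norm on $\mathbb R^3$ with $x^\star=0$. Near the ray through $(1,1,1)$, inequality (1) permits a gradient proportional to $(-1,0.9,0.9)$. The greedy step then *increases* the first coordinate. The same can happen to the other two coordinates in turn, so the method may move away from $x^\star$ while it descends.

### 1.2 Related Work

Quasar-convexity is studied in [9, 10]. Euclidean gradient descent has rate $O(1/N)$ on this class with no assumption on level sets [9]. For general norms and star-convex objectives, Kovalev [14] uses weight decay or a bounded domain. Demidovich et al. [7] either assume a bounded sub-level set or change the update by recentering it toward $x^0$.

Two works on convex functions are closest to ours. Richtárik and Qian [17] show that a non-Euclidean step can increase the distance to the solution. They also obtain $O(N^{-1/3})$ with prescribed steps and no distance bound. Temlyakov [18, Theorem 5.2], extending an argument of [8], balances the growth of the iterates against the decrease of the objective. His exponent for the quadratic modulus of smoothness is that of our Theorem 3 with $\eta=\sigma=1$, and our proof uses his balancing argument. Both works control the iterates by the triangle inequality, so their exponents do not distinguish between norms.

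Several of our tools are classical. Extremal norms are due to Barabanov [2], and the planar antinorm is surveyed in [15]. The density argument in Lemma 1(b) comes from the theory of numerical ranges [5]. Prescribing a trajectory and then interpolating an objective is a standard source of counterexamples [4, 16].

**Contributions.** We introduce the *escape exponent* $\sigma$ of a norm, characterize when it vanishes (Theorem 1), and compute it for the usual non-Euclidean oracles (Theorem 2). We prove a convergence rate that needs no boundedness assumption (Theorem 3). For every norm with $\sigma>0$, we construct divergent trajectories that match the exponent for ACGD (Theorem 4). These examples live in the given space, and their LMO outputs are unique.

| Norm | $\sigma$ | Exact exponent of ACGD for $\eta=1$ |
|---|---|---|
| Euclidean, or any norm on $\mathbb R^2$ | $0$ | $1$ |
| $\ell^1$ or $\ell^\infty$ on $\mathbb R^n$ | $1-2/n$ | $n/(5n-8)$ |
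| nuclear or spectral, smaller side $r\ge4$ | $1-2/r$ | $r/(5r-8)$ |
| any non-Euclidean norm, $n\ge3$ | $>0$ | $1/(1+4\sigma)$ |

### 1.3 Outline

Section 2 recalls the step-size rules and three classical results. Section 3 studies the escape exponent. Section 4 proves the upper and lower bounds, and Section 5 concludes.

### Notation and Conventions

The dual norm is $\|\cdot\|_*$, the standard Euclidean norm is $|\cdot|$, and $\hat x=x/|x|$. A norm is called Euclidean if it comes from some inner product. We normalize $x^\star=0$ and $f^\star=0$, and write $h_k=f(x^k)$ and $g^k=\nabla f(x^k)$. Inequality (1) then says that $f(x)/|x|^\eta$ is non-decreasing along rays.

## 2 Preliminaries

### 2.1 Step-size Strategies

Let $c\in\,]0,1]$ and $0<M_-\le M_+$. A *descent sequence* is one that satisfies
$$x^{k+1}=x^k+t_kd^k,\qquad d^k\in\operatorname{lmo}(g^k),\qquad t_k=\frac{\|g^k\|_*}{M_k},\qquad M_-\le M_k\le M_+, \tag{2}$$
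$$h_{k+1}\le h_k-c\,t_k\|g^k\|_*. \tag{3}$$
If $g^k=0$, then $h_k=0$ by (1) and the method stops.

**ACGD.** The unconstrained algorithm of [13] has parameters $\gamma\in\,]0,1]$, $\delta>0$, $\beta>1$, two initial points, and a backtracking norm $\|\cdot\|_{\rm bt}$. In our notation, it tries
$$M_k=\gamma\|d^k\|_{\rm bt}^2\left(\frac{\|g^k-g^{k-1}\|_{{\rm bt}*}}{\|x^k-x^{k-1}\|_{\rm bt}}+\delta\right) \tag{4}$$
and multiplies $M_k$ by $\beta$ until (3) holds with $c=1/2$. The values (4) lie in a compact subset of $]0,\infty[$, and the test succeeds once $M_k\ge L$. Hence ACGD generates a descent sequence.

**Short-step.** For $\vartheta\in\,]0,1]$, the choice $M_k=L/\vartheta$ generates a descent sequence with $c=1-\vartheta/2$.

### 2.2 Classical Results

**(F1)** (Berger–Wang [3].) Let $\Sigma$ be a bounded set of matrices, and let $\operatorname{rad}$ denote the spectral radius. Then
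$$\lim_j\sup_{\Pi\in\Sigma^j}\|\Pi\|^{1/j}=\limsup_j\sup_{\Pi\in\Sigma^j}\operatorname{rad}(\Pi)^{1/j}.$$

**(F2)** (Blaschke–Kakutani, in the form of James [12]; see also [1].) A normed space of finite dimension at least three is Euclidean if every linear hyperplane is the range of a projection of norm one.

**(F3)** (Whitney–Glaeser [19, 11]; see also [6].) Suppose that points $\omega_k\in\mathbb R^n$, numbers $\phi_k$ and vectors $G_k$ satisfy, for all $k,l$,
$$|G_l-G_k|\le B|\omega_l-\omega_k|,\qquad|\phi_l-\phi_k-\langle G_k,\omega_l-\omega_k\rangle|\le B|\omega_l-\omega_k|^2. \tag{5}$$
Then some $\Phi\colon\mathbb R^n\to\mathbb R$ with $C(n)B$-Lipschitz gradient has $\Phi(\omega_k)=\phi_k$ and $\nabla\Phi(\omega_k)=G_k$ for all $k$.

## 3 The Escape Exponent of a Norm

Call $(v,p)$ a *norming pair* if $\|v\|=\|p\|_*=\langle p,v\rangle=1$. Call it *exposed* if moreover $\operatorname{lmo}(p)=\{-v\}$. Since $\|\cdot\|_*$ is differentiable almost everywhere, the functionals of exposed pairs are dense in the dual unit sphere.

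Let $\mathcal P$ be the set of projections $P=vp^\top$ given by norming pairs. For these,
$$e^{-\tau P}=I-(1-e^{-\tau})P.$$
A *product of duration $T$* is a matrix $\Pi=e^{-\tau_jP_j}\cdots e^{-\tau_1P_1}$ with $P_i\in\mathcal P$, $\tau_i\ge0$ and $\sum\tau_i=T$. The supremum $W(T)$ of their operator norms is submultiplicative, and $1\le W(T)\le e^T$. We define the **escape exponent** by
$$\sigma=\lim_{T\to\infty}\frac{\log W(T)}{T}\in[0,1].$$

**Lemma 1.**

*(a) There are a norm $\nu$ and a constant $K$ with $\nu\le\|\cdot\|\le K\nu$ such that $\nu(e^{-\tau P}x)\le e^{\sigma\tau}\nu(x)$ for all $P\in\operatorname{conv}\mathcal P$, $\tau\ge0$ and $x$.*

*(b) The value of $\sigma$ is unchanged if only exposed pairs are used.*

*(c) A norm and its dual have the same exponent. Restriction to a subspace does not increase the exponent.*

*Proof.* For a fixed norm $\nu$ and number $s$, the matrices $P$ satisfying
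$$\nu(e^{-\tau P}x)\le e^{s\tau}\nu(x)\qquad\text{for all }\tau\ge0\text{ and }x \tag{6}$$
form a closed convex set, by the Lie product formula.

(a) For $s>\sigma$, let $\nu_s(x)=\sup e^{-sT}\|\Pi x\|$, where $\Pi$ ranges over all products and $T$ is its duration. This is a norm satisfying (6) on $\mathcal P$. Rescale it to have maximum $1$ on the unit sphere. By Arzelà–Ascoli, a subsequence converges as $s\downarrow\sigma$ to a non-zero seminorm $\nu$ satisfying (6) with $s=\sigma$.

The kernel $V$ of $\nu$ is a proper subspace invariant under $\mathcal P$. Suppose it contains a unit vector $v$. Choose norming pairs $(v_j,p_j)$ with $v_j\notin V$ and $v_j\to v$. Invariance forces $\langle p_j,v\rangle=0$, so $1=\langle p_j,v_j-v\rangle\to0$, which is absurd. Thus $\nu$ is a norm.

(b) Suppose a matrix $A$ satisfies $\langle p,Av\rangle\le a$ on exposed pairs. For small $t>0$, we have $\|(I-tA)^\top p\|_*\ge1-ta$ for a dense set of unit $p$, and hence for all of them. Therefore $\|(I-tA)^{-1}\|\le(1-ta)^{-1}$. Every norming pair then satisfies $\langle p,(I-tA)^{-1}v\rangle\le(1-ta)^{-1}$, and differentiating at $t=0$ gives $\langle p,Av\rangle\le a$.

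By separation, $\mathcal P$ lies in the closed convex hull of the exposed projections. If $s$ exceeds the exponent of the exposed pairs, the norm $\nu_s$ built from them therefore satisfies (6) on all of $\mathcal P$. Hence $\sigma\le s$.

(c) Transposition exchanges the products of the two norms. A norming pair of a subspace extends by Hahn–Banach, and the resulting projection preserves the subspace. ∎

**Theorem 1 (Vanishing Exponent).** *We have $\sigma=0$ if and only if $n=2$ or the norm is Euclidean.*

*Proof.* Since $e^{-\tau P}$ is a convex combination of $I$ and $I-P$, Lemma 1(a) shows that $\sigma=0$ exactly when some norm $\nu$ makes every $I-P$ non-expansive. In the Euclidean case, take $\nu=\|\cdot\|$.

For $n=2$, take the antinorm $\nu(x)=\max_{\|u\|\le1}\det(u,x)$. Because $\operatorname{tr}P=1$, we have
$$\det(u,(I-P)x)=\det(Pu,x).$$
Since $\|Pu\|\le\|u\|$, this gives $\nu((I-P)x)\le\nu(x)$.

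Conversely, let $n\ge3$ and let $\nu$ be such a norm. Every hyperplane is the range $\ker p$ of some $I-P$, so $\nu$ is Euclidean by (F2). All these projections are then $\nu$-orthogonal. In $\nu$-orthonormal coordinates, this says that every subgradient of $\|\cdot\|$ at $x\ne0$ is parallel to $x$. Thus $\|\cdot\|$ is constant on the $\nu$-sphere. ∎

**Theorem 2 (Coordinate, Sign and Spectral Geometries).** *The $\ell^1$ and $\ell^\infty$ norms on $\mathbb R^n$ have $\sigma=1-2/n$. The nuclear and spectral norms on $\mathbb R^{r\times r'}$, with $4\le r\le r'$, have $\sigma=1-2/r$.*

*Proof.* By Lemma 1 and Theorem 1, it suffices to treat exposed pairs of the $\ell^1$ norm with $n\ge3$, and of the nuclear norm.

For $\ell^1$, put $P_i=e_i(2e_i-\mathbf 1)^\top\in\mathcal P$. The matrix $-\frac1n\sum_iP_i$ has eigenvector $\mathbf 1$ with eigenvalue $1-2/n$. Lemma 1(a) gives $\sigma\ge1-2/n$.

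Every exposed projection is $P=e_ip^\top$ with $p_i=1$ and $|p_j|\le1$. The entries of $e^{-\tau P}$ are dominated in absolute value by those of the non-negative matrix $e^{-\tau P_i}$. It is therefore enough to bound non-negative trajectories that switch among the equations $\dot y=-P_iy$. Set
$$S=\textstyle\sum_jy_j,\qquad Q=(n-4)S^2+2n|y|^2\ge(n-2)S^2.$$
With $w=S-2y_i$, we have $\dot y=we_i$, and so
$$\tfrac12\dot Q=(n-4)Sw+nw(S-w)\le\frac{(n-2)^2}{n}S^2\le\Big(1-\frac2n\Big)Q. \tag{7}$$
The first inequality comes from maximizing over $w$. This proves $\sigma\le1-2/n$.

For the nuclear norm, diagonal matrices give $\sigma\ge1-2/r$. For the converse, let $S=\|X\|$ and
$$Q=(r-4)S^2+2r|X|^2\ge(r-2)S^2.$$
An exposed pair has $v=ab^\top$ with unit vectors $a,b$, and $p^\top a=b$. Hence $p-2v=(I-2aa^\top)p$ has spectral norm one.

Consider $\dot X=-wv$, where $w=\langle p,X\rangle$. Changing the signs of $v$ and $p$, we may assume $w\ge0$. Then $\dot S\le w$ almost everywhere, and $-2\langle v,X\rangle\le S-w$. Since $r\ge4$,
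$$\tfrac12\dot Q\le(r-4)Sw+rw(S-w),$$
and we conclude as in (7). ∎

## 4 Convergence Analysis

### 4.1 Upper Bound

The escape exponent enters because each step of the algorithm applies a matrix $I-\theta P$, with $P\in\mathcal P$, to the current iterate.

**Theorem 3 (Quasar-convex Rate Without Bounded Level Sets).** *Let $(x^k)$ be a descent sequence for an $\eta$-quasar-convex function, with $h_0>0$. Put*
$$q=1+\frac{2\sigma}{c\eta},\qquad D=K\left(\|x^0-x^\star\|+\frac1{c\eta}\sqrt{\frac{h_0}{cM_-}}\right),$$
*where $K$, from Lemma 1, depends only on the norm. Then, for every $N$,*
$$h_N\le h_0\left(1+\frac{q\,c\,\eta^2h_0}{M_+D^2}\,N\right)^{-1/q}.$$
*If $\sigma=0$, we also have $\|x^k-x^\star\|\le D$ for all $k$.*

*Proof.* While $h_k>0$, let
$$p=g^k/\|g^k\|_*,\qquad P=-d^kp^\top\in\mathcal P,\qquad\theta_k=t_k/\langle p,x^k\rangle.$$
By (1), $\theta_k>0$, and $x^{k+1}=(I-\theta_kP)x^k$. From (1)–(3),
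$$\theta_k\le\frac{h_k-h_{k+1}}{c\eta h_k},\qquad t_k\le\sqrt{\frac{h_k}{cM_-}}. \tag{8}$$

Write $I-\theta P=e^{-\theta P}-(\theta-1+e^{-\theta})P$, and note that $0\le\theta-1+e^{-\theta}\le\theta^2/2$. Since $\|Px^k\|=t_k/\theta_k$, Lemma 1(a) yields
$$\nu(x^{k+1})\le e^{\sigma\theta_k}\nu(x^k)+\tfrac12\theta_kt_k.$$
By (8) and $\sum_k(h_k-h_{k+1})/\sqrt{h_k}\le2\sqrt{h_0}$,
$$\sum_k\tfrac12\theta_kt_k\le\frac1{c\eta}\sqrt{\frac{h_0}{cM_-}},\qquad\sum_{j<k}\theta_j\le\frac1{c\eta}\log\frac{h_0}{h_k}.$$
This proves the last assertion, and in general it gives
$$\|x^k\|\le D\,(h_0/h_k)^{\sigma/(c\eta)}.$$

Assume $h_N>0$. Using (1)–(3) once more,
$$h_k-h_{k+1}\ge\frac{c\eta^2h_k^2}{M_+\|x^k\|^2}.$$
Thus $a_k=h_k/h_0$ satisfies $a_k-a_{k+1}\ge Ba_k^{1+q}$, with $B=c\eta^2h_0/(M_+D^2)$. Convexity of $a\mapsto a^{-q}$ gives $a_{k+1}^{-q}\ge a_k^{-q}+qB$. Summing over $k<N$ finishes the proof. ∎

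### 4.2 Escaping Spirals

To match Theorem 3, we need a path that escapes at a rate close to $\sigma$. Since $f$ increases along rays, the path must also avoid returning farther out on a ray it has already visited.

An *admissible edge* is a segment from $a$ to $a+\ell d$, with $\ell>0$, together with a dual unit vector $p$ that is positive on the segment and has $\operatorname{lmo}(p)=\{d\}$. Its *cost* is
$$\int_0^\ell\frac{dt}{\langle p,a+td\rangle}.$$
The admissible edges of cost $\tau$ are exactly the non-constant trajectories of $\dot x=-Px$ of duration $\tau$ with $P$ exposed. Dilations preserve admissibility and cost. Small changes of $a$ and $\ell$ preserve admissibility and change the cost continuously.

**Lemma 2.** *Let $0<\sigma'<\sigma$. There are $m\ge3$, $\lambda>1$ and a continuous curve $z\colon\mathbb R\to\mathbb R^n\setminus\{0\}$ with $z(u+m)=\lambda z(u)$. On each $[i,i+1]$, $i\in\mathbb Z$, it is affine with velocity $\ell_id_i$, where $\ell_i>0$. There are also continuous maps $p_i$ from $[i,i+1]$ to the dual unit sphere, with $p_{i+m}(u+m)=p_i(u)$. Writing $z_i=z(i)$, these satisfy:*

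1. *$\operatorname{lmo}(p_i(u))=\{d_i\}$ and $\langle p_i(u),z(u)\rangle>0$;*
2. *$T:=\sum_{i=0}^{m-1}\int_i^{i+1}\ell_i\,du/\langle p_i(u),z(u)\rangle<(\log\lambda)/\sigma'$;*
3. *$z_i,d_{i-1},d_i$ are linearly independent;*
4. *$\hat z(u)=\hat z(u')$ only if $u-u'\in m\mathbb Z$.*

*Proof.* Define the *gain* of an admissible polygon from $a$ to $a'$ as $\log(|a'|/|a|)$ minus $\sigma'$ times its cost. Call the polygon a *loop* if $a'=\lambda a$ with $\lambda>0$.

**Step 1: a loop with positive gain.** Apply (F1) to the exposed products of duration one. By Lemma 1(b), there is an exposed product $\Pi$ of some duration $T_0$ with $\varrho=\operatorname{rad}(\Pi)>e^{\sigma'T_0}$.

Let $Z$ be the real invariant line or plane associated with an eigenvector whose eigenvalue has modulus $\varrho$. Take $x\in Z\setminus\{0\}$. Then $\varrho^{-j}\Pi^jx\to x$ along a subsequence. Applying the factors of $\Pi^j$ in order traces an admissible polygon from $x$ to $\Pi^jx$, of cost at most $jT_0$.

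The vectors $\Pi x-x$ and $\Pi^2x-\Pi x$ span $Z$. We can therefore move the starting point to $\varrho^{-j}\Pi^jx$, while keeping the polygon fixed from $\Pi^2x$ onward, by slightly changing the lengths of the earlier edges. For large $j$ in the subsequence, this is a loop with gain at least $j\log\varrho-\sigma'(jT_0+1)>0$.

**Step 2: general position.** A loop with $\lambda>1$ and edge vectors $\ell_jd_j$ has vertices
$$a_i=\frac1{\lambda-1}\Big(\lambda\sum_{j<i}\ell_jd_j+\sum_{j\ge i}\ell_jd_j\Big).$$
It therefore lies in the span $V$ of its directions. We must have $\dim V\ge3$. Otherwise a product for some normed plane would have the eigenvalue $\lambda>1$, contrary to Theorem 1.

For fixed $\lambda$, each $a_i$ is a linear function of $(\ell_j)$ with range $V$. After a small generic change of the lengths, no vertex lies in the span of two directions of the loop. Consequently, if $x$ lies on an edge of direction $d$, and $d'$ is a direction of the loop not parallel to $d$, then $x,d,d'$ are independent.

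**Step 3: removing self-intersections.** The radial projections of the edges are arcs of great circles. Subdivide them until any two either coincide or meet only at endpoints. The loop becomes a closed walk in a finite graph.

Split this walk at repeated vertices. Gains are additive and invariant under dilation, so some resulting closed walk without repeated vertices has positive gain. Dilate its edges so that they join into a loop. By Step 2, its directions span at least three dimensions. In particular it has at least three edges, so its projection is a simple closed curve.

Extend this loop by powers of its dilation factor, which we again call $\lambda$. Simplicity excludes opposite consecutive directions. Merge consecutive edges with equal directions; Step 2 then gives property 3.

On a merged edge, the functional is piecewise constant. Interpolate it linearly across each jump, over a short interval. This preserves property 1, because the dual unit vectors with LMO $\{d_i\}$ form a convex set. It preserves the strict inequality in property 2 if the intervals are short enough. ∎

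The curve $z$ visits the same rays on every lap. A bounded displacement corrects this.

**Lemma 3.** *There is a continuous curve $y$, affine on each $[i,i+1]$ with velocity parallel to $d_i$, such that $y-z$ is $m$-periodic and the following holds. For each $\xi>0$, there are $\bar u$ and $\kappa_1>0$ with*
$$|\hat y(u)-\hat y(u')|\ge\kappa_1/|y(u)|\qquad\text{whenever }u\ge\bar u\text{ and }u'\ge u+\xi. \tag{9}$$

*Proof.* For any such displacement, the velocity of $y$ is a positive multiple of $d_i$ when $i$ is large. We construct $y$ together with positively homogeneous Lipschitz functions $\Lambda_i=\Lambda_{i+m}$ that equal $1$ on $y([i-1,i+1])$ for large $i$.

If $n\ge4$, choose $o$ outside the finitely many spaces $\operatorname{span}(z_i,d_{i-1},d_i)$, and put $y=z+o$. Let $\Lambda_i$ be a linear form that vanishes on the $i$-th space and equals $1$ at $o$.

If $n=3$, let $\pi_i(x)=\det(z_i,d_i,x)/|z_i|$. The set $\mathcal L_i=\{\pi_{i-1}=\pi_i=1\}$ is a line parallel to $z_i$. Both $\mathcal L_i$ and $\mathcal L_{i+1}$ lie in the plane $\{\pi_i=1\}$, in which $d_i$ is transverse to them. Starting from $o_0\in\mathcal L_0$, we can thus choose $o_{i+1}\in\mathcal L_{i+1}\cap(o_i+\mathbb Rd_i)$ for $0\le i<m$.

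We have $o_m=o_0+az_0$ for some $a\in\mathbb R$. Replacing each $o_i$ by $o_i-az_i/(\lambda-1)$ makes $o_m=o_0$. Extend the $o_i$ periodically and put $y(i)=z_i+o_i$.

On the edge of $y$ entering $y(i)$, we have $\pi_{i-1}=1$ and $\pi_i=1-t\pi_i(d_{i-1})$ with $t\ge0$. On the edge leaving it, $\pi_i=1$ and $\pi_{i-1}=1+t\pi_{i-1}(d_i)$ with $t\ge0$. Both $-\pi_i(d_{i-1})$ and $\pi_{i-1}(d_i)$ have the sign of $\det(z_i,d_{i-1},d_i)$. Take $\Lambda_i=\min(\pi_{i-1},\pi_i)$ if this sign is positive, and the maximum otherwise.

Now suppose (9) fails. Then there are sequences $u\to\infty$ and $u'\ge u+\xi$ with $|y(u)|\,|\hat y(u)-\hat y(u')|\to0$. Property 4 forces $u'=u+jm+o(1)$ with integers $j\ge1$. For the integer $i$ nearest to $u$,
$$\Lambda_i(\hat y(u))-\Lambda_i(\hat y(u'))=\frac1{|y(u)|}-\frac1{|y(u')|}\ge\frac{1-\lambda^{-1}-o(1)}{|y(u)|}.$$
This contradicts the Lipschitz continuity of the finitely many $\Lambda_i$. ∎

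The next lemma lets the gradient turn gradually at a corner without making the path fold back.

**Lemma 4.** *There are $m$-periodic vectors $a_i\perp z_i$ and a constant $\kappa_2>0$ with the following property. For every $\varepsilon>0$, a finite chain of dual unit vectors joins $p_{i-1}(i)$ to $p_i(i)$ with increments at most $\varepsilon$. Each member $p$ has a unique LMO output $d$, and*
$$\langle a_i,d\rangle\ge1/4,\qquad\langle p,\hat z_i\rangle\ge\kappa_2.$$

*Proof.* By property 3, choose $a_i\perp z_i$ with $\langle a_i,d_{i-1}\rangle=\langle a_i,d_i\rangle=1$. Write $p^-=p_{i-1}(i)$ and $p^+=p_i(i)$. Consider the polygonal path
$$p^-\ \longrightarrow\ p^--4a_i\ \longrightarrow\ p^+-4a_i\ \longrightarrow\ p^+.$$
All its points are positive at $z_i$.

If $d\in\operatorname{lmo}(p^+-ta_i)$ with $t>0$, comparison with $d_i$ gives
$$t\langle a_i,d-d_i\rangle\ge\langle p^+,d-d_i\rangle\ge0.$$
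So $\langle a_i,d\rangle\ge1$ on the last segment, and likewise on the first. On the middle segment, the same comparison gives $4\langle a_i,d-d_i\rangle\ge-2$, so $\langle a_i,d\rangle\ge1/2$.

Normalize the path. The LMO has a closed graph, so the two required inequalities hold on a neighborhood of the path. Choose the chain in this neighborhood, among the functionals of exposed pairs, which are dense. ∎

### 4.3 Quasar-convex Interpolation

Consider triples $(x^k,h_k,g^k)$ with $x^k\ne0$, $|x^k|\to\infty$, $h_k>0$ and $\langle g^k,x^k\rangle=\eta h_k$. Given $\mu>0$, set
$$R_k=|x^k|,\qquad\omega_k=\hat x^k,\qquad\phi_k=\log\frac{h_k}{R_k^\eta},\qquad G_k=\frac{R_kg^k}{h_k}-\eta\omega_k,$$
$$\rho_k=\frac{\sqrt{h_k/\mu}}{R_k},\qquad I_j=\{k:|\omega_k-\omega_j|\le2\rho_j+2\rho_k\}.$$
Note that $G_k\perp\omega_k$.

**Lemma 5.** *Let $A\ge1$. Suppose that $\rho_j\le1$ and $|G_j|\le A$ for every $j$. Suppose also that all $k,l\in I_j$ satisfy $R_k\le AR_l$, $\rho_k\le A\rho_l$, and (5) with $B=A\rho_j^{-2}$. Then there is a function $f\ge0$ with $f(0)=0$ that is $\eta$-quasar-convex about $0$, has $C(n,A)\mu$-Lipschitz gradient, and satisfies $f(x^k)=h_k$ and $\nabla f(x^k)=g^k$ for all $k$.*

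*Proof.* In this proof, $C$ depends only on $n$ and $A$. Let $B_j$ be the closed Euclidean ball with center $\omega_j$ and radius $\rho_j$. Run through the indices in order, and select $j$ unless $\omega_j$ lies in a previously selected ball. The selected balls cover all the $\omega_k$.

The selected balls whose doubles meet a given $2B_j$ have radii comparable to $\rho_j$, and their centers are at least $\rho_j/A$ apart. By a volume count, there are at most $C$ of them.

For selected $j$, take a smooth $\varphi_j$ with values in $[0,1]$, equal to $1$ on $B_j$ and supported in $2B_j$. Put $\psi_j=\varphi_j\prod_{i<j}(1-\varphi_i)$, where the product is over selected indices. We may assume that the first and second derivatives of $\psi_j$ are bounded by $C/\rho_j$ and $C/\rho_j^2$. At each $\omega_k$, the sum $\sum_j\psi_j$ attains its maximum $1$, so its gradient vanishes there.

Let $\Phi_j$ be the extension given by (F3) for the data indexed by $I_j$. On $2B_j$, we have $|\nabla\Phi_j|\le C/\rho_j$ and $|\Phi_j-\phi_j|\le C$. Hence $H_j=\psi_je^{\Phi_j-\phi_j}$ has $C^{1,1}$ norm at most $C\rho_j^{-2}$.

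Fix a smooth non-decreasing $\chi$ that equals $0$ on $[0,1/(4A)]$ and $1$ on $[1/(2A),\infty[$. Define
$$f=\sum_{j\text{ selected}}f_j,\qquad f_j(x)=h_j\,\chi\Big(\frac{|x|}{R_j}\Big)\Big(\frac{|x|}{R_j}\Big)^{\eta}H_j(\hat x).$$
The sum is locally finite because $R_j\to\infty$. Each $f_j(x)/|x|^\eta$ is non-negative and non-decreasing along rays, so $f$ is $\eta$-quasar-convex.

Since $\eta\le2$ and $f_j$ vanishes for $|x|\le R_j/(4A)$, its Hessian is bounded almost everywhere by $Ch_jR_j^{-2}\rho_j^{-2}=C\mu$. The supports have bounded overlap, so $\nabla f$ is $C\mu$-Lipschitz.

Finally, suppose $\omega_k\in2B_j$. Then $k\in I_j$, and near $x^k$ we have $f_j(x)=\psi_j(\hat x)\,|x|^\eta e^{\Phi_j(\hat x)}$. At $x^k$, the function $|x|^\eta e^{\Phi_j(\hat x)}$ has value $h_k$ and gradient $h_k(\eta\omega_k+G_k)/R_k=g^k$. Summing over $j$ gives the interpolation conditions. ∎

### 4.4 Lower Bound

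**Theorem 4 (Divergence and Slow Convergence).** *Let $0<\sigma'<\sigma$ and $\eta\in\,]0,1]$. Consider either*

*(a) ACGD with any $\gamma,\delta,\beta$ and backtracking norm, and put $\bar c=1/2$; or*

*(b) the short-step rule with any $L>0$ and $\vartheta\in\,]0,1]$, and put $\bar c=1$.*

*There are an $\eta$-quasar-convex function with Lipschitz gradient, $L$-smooth in case (b), and an initialization such that every LMO output is unique and, for all large $N$,*
$$f(x^N)-f^\star\ge N^{-\bar c\eta/(\bar c\eta+2\sigma')},\qquad\|x^N-x^\star\|\ge N^{\sigma'/(\bar c\eta+2\sigma')}.$$

*Proof.* Take the objects of Lemmas 2–4, with the chains chosen periodically. We will choose $\varepsilon>0$ small, and then $h_0>0$ small in terms of $\varepsilon$. The constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend on neither.

**Step 1: uniform transversality.** Say that a functional is *available at $u$* if it is some $p_i(u)$, or if $u$ is an integer and the functional belongs to the chain at $u$. There are $\xi\in\,]0,1[$ and $\kappa>0$, independent of $\varepsilon$, such that every $u$ admits a Euclidean unit vector $a$ with
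$$\langle p,\omega\rangle\ge\kappa,\qquad\big\langle a,\,d-\langle\omega,d\rangle\omega\big\rangle\ge\kappa. \tag{10}$$
Here $|u'-u|\le\xi$, $|\omega-\hat z(u')|\le\xi$, $p$ is available at $u'$, and $\operatorname{lmo}(p)=\{d\}$.

Indeed, near an integer $i$, take $a=\hat a_i$. Near a point $u\in\,]i,i+1[$, take the normalized component of $d_i$ orthogonal to $z(u)$. Periodicity and compactness make the constants uniform.

Apply Lemma 3 with this $\xi$. Fix an integer $i_0\ge\bar u$ so large that, from $i_0$ onward, $y$ moves in the directions $d_i$, and every $x$ with $|x-y(u)|\le1$ has $|x|\ge1$ and $|\hat x-\hat z(u)|\le\xi$.

**Step 2: the trajectory.** We use a clock $u_k$, starting from $u_0=i_0$ and $x^0=y(i_0)$. Given a functional $p^k$ available at $u_k$, with LMO output $d^k$, define
$$g^k=\frac{\eta h_k\,p^k}{\langle p^k,x^k\rangle},\qquad t_k=\frac{\|g^k\|_*}{M_k},\qquad x^{k+1}=x^k+t_kd^k,\qquad h_{k+1}=h_k-\bar c\,t_k\|g^k\|_*.$$
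In case (a), $M_0=1$ and $M_k$ is given by (4) for $k\ge1$. In case (b), $M_k=L/\vartheta$.

On edge $i$, take $p^k=p_i(u_k)$ and
$$u_{k+1}=\min\Big\{i+1,\ u_k+\frac{t_k}{\|y(i+1)-y(i)\|}\Big\}.$$
When the clock reaches $i+1$, hold it there while $p^k$ runs through the chain at $i+1$, one member per iteration. Then begin edge $i+1$.

Suppose $|x^k-y(u_k)|\le1$ and $0<h_k\le h_0$. Since $M_k$ is bounded below, (10) gives $t_k\le Ch_k/R_k$. For small $h_0$, it follows that
$$h_{k+1}=h_k\Big(1-\frac{\bar c\,\eta\,t_k}{\langle p^k,x^k\rangle}\Big)\in[h_k/2,h_k]. \tag{11}$$
The error $x^k-y(u_k)$ changes only at the last step of an edge and during a chain. These steps are bounded in number at each vertex $i$, and each contributes at most $Ch_0/|z_i|$. The $|z_i|$ grow geometrically, so induction gives
$$|x^k-y(u_k)|\le C_\varepsilon h_0\le1\qquad\text{for all }k, \tag{12}$$
where $C_\varepsilon$ does not depend on $h_0$.

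Put $b_k=t_k/R_k$. For small $h_0$, we have $b_k\le\varepsilon$ and, by uniform continuity of the $p_i$, also $|p^{k+1}-p^k|\le\varepsilon$. Hence $|g^{k+1}-g^k|\le C\varepsilon|g^k|$. In case (a), formula (4) now gives $M_{k+1}\le C\varepsilon M_k+C$. For small $\varepsilon$, both cases therefore satisfy
$$M_k\asymp1,\qquad b_k\asymp h_k/R_k^2. \tag{13}$$

While the clock stays in an interval $[i,i+1]$, the $b_k$ sum to at most $C$. By (11), $h_k$ changes there by a bounded factor. By (13), the steps there are bounded away from zero. Thus the clock passes every integer, and $R_k\to\infty$.

**Step 3: interpolation.** We verify Lemma 5 with $\mu=\varepsilon+1-\bar c$. For small $h_0$, we have $\rho_k\le1$. Moreover,
$$G_k=\eta\Big(\frac{p^k}{\langle p^k,\omega_k\rangle}-\omega_k\Big)$$
is bounded by (10). Taylor expansion and $\langle p^k,d^k\rangle=-1$ give
$$\begin{aligned}
\omega_{k+1}-\omega_k&=b_k\big(d^k-\langle\omega_k,d^k\rangle\omega_k\big)+O(b_k^2),\\
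\phi_{k+1}-\phi_k&=-\eta b_k\big(\bar c/\langle p^k,\omega_k\rangle+\langle\omega_k,d^k\rangle\big)+O(b_k^2),\\
\langle G_k,\omega_{k+1}-\omega_k\rangle&=-\eta b_k\big(1/\langle p^k,\omega_k\rangle+\langle\omega_k,d^k\rangle\big)+O(b_k^2).
\end{aligned}$$
Consequently,
$$|G_{k+1}-G_k|\le C\mu,\qquad|\phi_{k+1}-\phi_k-\langle G_k,\omega_{k+1}-\omega_k\rangle|\le C\mu b_k. \tag{14}$$

Fix $j$. If $k\in I_j$, then (12) implies
$$|\hat y(u_k)-\hat y(u_j)|\le\frac{C\big(\sqrt{h_0/\mu}+C_\varepsilon h_0\big)}{|y(\min\{u_j,u_k\})|}.$$
For small $h_0$, (9) therefore places $I_j$ inside the interval of indices $\{k:|u_k-u_j|\le\xi\}$. On this interval, $R_k$, $h_k$, $b_k$ and $\rho_k$ are comparable to their values at $j$.

On the same interval, (10) gives a single unit vector $a$ with $\langle a,\omega_{k+1}-\omega_k\rangle\ge\kappa b_k/2$, provided $\varepsilon$ is small. Any $k,l$ in the interval thus satisfy $|\omega_l-\omega_k|\asymp|l-k|\,b_j$. Summing (14) gives
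$$|G_l-G_k|\le C\mu|l-k|,\qquad|\phi_l-\phi_k-\langle G_k,\omega_l-\omega_k\rangle|\le C\mu|l-k|^2b_j.$$
These are the inequalities (5) with $B=C\mu/b_j\asymp\rho_j^{-2}$.

Lemma 5 now provides an $\eta$-quasar-convex interpolant $f$ that is $C\mu$-smooth. In case (b), $\mu=\varepsilon$, so a small $\varepsilon$ makes $f$ $L$-smooth, and $(x^k)$ is its short-step sequence. In case (a), initialize ACGD with $x^0$ and $x^1$. Each trial step (4) satisfies (3) with equality and is accepted, so ACGD generates our sequence. The shift of the index by one does not affect the asymptotics below.

**Step 4: the rate.** Let $N_j$ be the first iteration at which the clock equals $i_0+jm$. Then
$$\sum_{N_j\le k<N_{j+1}}\frac{t_k}{\langle p^k,x^k\rangle}\longrightarrow T.$$
Indeed, $b_k\to0$, the difference $x^k-z(u_k)$ is bounded, and $\|y(i+1)-y(i)\|/\ell_i\to1$. Up to a factor $1+o(1)$, the ordinary steps thus form Riemann sums for $T$ with vanishing mesh. The boundedly many corner steps contribute $o(1)$.

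By (11), $\log h_{N_j}=-(\bar c\eta T+o(1))j$, while $R_{N_j}\asymp\lambda^j$. By (13), $N_{j+1}-N_j\asymp R_{N_j}^2/h_{N_j}$. Therefore
$$\log N_j=(2\log\lambda+\bar c\eta T+o(1))j.$$
With $s=(\log\lambda)/T$, we obtain
$$h_N=N^{-\bar c\eta/(\bar c\eta+2s)+o(1)},\qquad\|x^N\|=N^{s/(\bar c\eta+2s)+o(1)}.$$
Lemma 2 gives $s>\sigma'$, and the theorem follows. ∎

Define the *worst-case exponent* of a method as the supremum of those $\alpha$ for which $h_N=O(N^{-\alpha})$ on every smooth $\eta$-quasar-convex function, from every initialization.

**Corollary 1 (Exact Exponent).** *For every norm on $\mathbb R^n$, $n\ge2$, the worst-case exponent of ACGD is*
$$\frac{\eta}{\eta+4\sigma},$$
*whatever its parameters and backtracking norm. The worst-case exponent of the short-step rule lies between $\eta/(\eta+4\sigma/(2-\vartheta))$ and $\eta/(\eta+2\sigma)$. For either method, the iterates are always bounded if and only if $n=2$ or the norm is Euclidean.*

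*Proof.* Theorems 1, 3 and 4 give everything except that the exponent is at most $1$ when $\sigma=0$. For this, take a smooth convex radial function equal to $|x|^a$ near $0$, with $a>2$, and start near $0$. By (2), $|x^{k+1}|\ge|x^k|-C|x^k|^{a-1}$. Hence $h_N\ge C^{-1}N^{-a/(a-2)}$. Let $a\to\infty$. ∎

**Remark 1.** The slow rate also occurs on functions with bounded sub-level sets, over any prescribed horizon $N$. Add to the function of Theorem 4 a small multiple of $|x|^2\prod_{k\le N}|\hat x-\omega_k|^2$. This preserves quasar-convexity and the first $N$ iterates, and changes the smoothness constant arbitrarily little. The new function increases to infinity along every ray, so its sub-level sets are bounded. When $\sigma>0$, the radius $R$ in [13, Theorem 2] therefore cannot be replaced by a multiple of $\|x^0-x^\star\|$, even one that depends on the norm and the dimension.

## 5 Conclusion

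Without bounded level sets, the worst-case exponent of unconstrained ACGD is determined by the quasar-convexity constant and one invariant of the oracle's norm. The boundedness assumption can be removed at no cost in the exponent precisely in planar and Euclidean geometries.

Our lower bounds use non-convex functions and make no claim about convex objectives. We treat ACGD with fixed $\gamma$ and $\delta>0$, and do not cover its adjustable-scaling variant. For the short-step rule with $\sigma>0$, our two exponents meet only as $\vartheta\to0$. We also do not know whether $\sigma\le1-2/n$ holds for every norm on $\mathbb R^n$. That inequality would make $\ell^1$ and $\ell^\infty$ the worst geometries in each dimension.
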